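# When does rewriting by a linear equation never weaken propagation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harvey and Stuckey proved that substitution by a two variable equation never weakens domain or bounds propagation. We consider subtracting any multiple of any linear equation from a linear equation, inequality or disequation. Assuming that the equation neither entails nor contradicts the constraint over the integers, we give explicit necessary and sufficient conditions for this step never to weaken propagation, for both kinds of solver. The conditions can be checked in one pass over the coefficients, and they admit many substitutions by long equations. We also compare whole systems of equations and inequalities. When all their constraints are tight at a common real point, one can decide in polynomial time whether one system is at least as strong as another under bounds propagation. Without that assumption the question is coNP-hard, and for domain propagation it is NP-hard even with it.

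**Keywords:** Finite domain constraint solving, propagation methods, linear integer constraints, substitution

## 1. Introduction

A propagation solver examines one constraint at a time, so equivalent models can prune very differently. Consider

$$3x_1+5x_2+8x_3+x_4\le 40\ \wedge\ x_1+x_2+x_3=10 .$$

The equation can eliminate any of three variables from the inequality. Eliminating $x_1$ turns out never to lose information, whatever the domains, and it often gains some. Eliminating $x_2$ can lose information. A solver that rewrites its constraints needs a rule to tell these cases apart.

Harvey and Stuckey [8] provided such a rule for two variable equations (TVPEs). Substitution by a TVPE never weakens domain propagation (their Theorem 3) or bounds propagation (their Theorem 5). Their Theorem 4 determines when domain propagation is unchanged. For longer equations they give a counterexample and remark that such a guarantee is rarely available.

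Some further sufficient conditions are known. If two constraints share at most one variable, then what they imply adds nothing to domain propagation; see [6, 11]. Sharing a common subsum between constraints [1, 9] is a related transformation. Belotti [2] tightens bounds by combining pairs of inequalities, using the idea that a combination helps only when coefficients cancel. These ideas underlie conditions (a) and (b) of Theorem 1 below. Other work strengthens the propagator and leaves the constraints alone [4]. We also use the description of bounds propagation fixpoints by linear inequalities, due to Belotti et al. [3] and Bordeaux et al. [5]. We know of no earlier necessary and sufficient condition for equations of arbitrary length.

The contributions of this paper are:

- A classification of the rewritings by one equation that never weaken propagation (Theorems 1–3). It covers any number of variables, any multiplier, all three relations and both solvers. Sufficiency is unconditional and contains Theorems 3 and 5 of [8]. Necessity assumes that the equation neither entails nor contradicts the constraint.
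- Under the same assumption, a bounds analogue of Theorem 4 of [8], and a criterion for a strongest form of a constraint to exist.
- A polynomial time test that compares bounds propagation on two systems of equations and inequalities that are tight at a common point (Theorem 4), and two hardness results that limit its extension.

Section 2 reduces the comparison of solvers to a statement about fixpoints. Section 3 treats one equation, Section 4 treats several, and Section 5 concludes.

## 2. Propagation and Rewriting

A *primitive constraint* has the form $a\cdot x\ \mathrm{op}\ d$, with rational coefficients and $\mathrm{op}\in\{=,\le,\ne\}$. We write $vars(c)$ for the indices of the variables with nonzero coefficient in $c$. A *domain* $D$ gives each variable a nonempty finite set of integers. We write $D\sqsubseteq D'$ for pointwise inclusion and adjoin a single least element, the false domain. A variable with one value is *fixed*. The *box* of $D$ is the smallest product of real intervals containing it.

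As in [8], $D$ is *domain consistent* with $c$ if every value of every variable extends to a solution of $c$ in $D$. It is *bounds consistent* with $c$ if the least and greatest values of every variable extend to real solutions of $c$ in the box. Such an extension is a *support*. For a conjunction, consistency is required with each primitive constraint.

Both notions are preserved by pointwise union. The solvers $dsolv(C,D)$ and $bsolv(C,D)$ return the greatest subdomain of $D$ that is consistent with $C$ in the respective sense, or the false domain if there is none. For either solver, $C'$ *dominates* $C$ if $solv(C',D)\sqsubseteq solv(C,D)$ for all $D$.

LEMMA 1 *$C'$ dominates $C$ iff every domain consistent with $C'$ is consistent with $C$.*

**Proof:** If the condition holds, then $solv(C',D)$ is false or is a subdomain of $D$ consistent with $C$. Conversely, if $C'$ dominates $C$ and $D$ is consistent with $C'$, then $D=solv(C',D)\sqsubseteq solv(C,D)\sqsubseteq D$. ■

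In particular, domination persists when the same constraints are added to both sides.

For a vector $r\ge0$ define

$$\sigma_a(r)=\sum_i|a_i|r_i-2\max_i|a_i|r_i .$$

The next lemma expresses the fixpoint inequalities of [3, 5] in terms of centres and radii.

LEMMA 2 *A box with centre $m$ and radii $r$ is bounds consistent with $a\cdot x\le d$ iff $a\cdot m-d\le\sigma_a(r)$. It is bounds consistent with $a\cdot x=d$ iff $|a\cdot m-d|\le\sigma_a(r)$. For an inequality, domain and bounds consistency coincide.*

**Proof:** On the two faces where $x_j$ is extreme, $a\cdot x$ ranges over the intervals with centres $a\cdot m\pm|a_j|r_j$ and radius $\sum_{i\ne j}|a_i|r_i$. This gives the first two statements. For an inequality, the least favourable value of $x_j$ is extreme. If that value has a support in the box, then it has one at a vertex, and the vertices lie in $D$. ■

*Definition 1.* Let $c_1\equiv a\cdot x\ \mathrm{op}\ d$ and $c_2\equiv b\cdot x=e$ with $b\neq0$, and let $\lambda\ne0$ be rational. The *rewriting* of $c_1$ by $\lambda c_2$ is

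$$c_3\equiv p\cdot x\ \mathrm{op}\ d-\lambda e,\qquad p=a-\lambda b .$$

It is *safe* for a solver if $c_3\wedge c_2$ dominates $c_1\wedge c_2$. The pair $c_1,c_2$ is *proper* if some integer solution of $c_2$ satisfies $c_1$ and some other does not.

Substitution of $x_j$ is the case $\lambda=a_j/b_j$. In an improper pair, $c_1$ is either logically redundant or contradictory. In a proper pair, $p$ and $b$ are linearly independent. Put

$$V=vars(c_2)\cup vars(c_3),\qquad W=vars(c_2)\cap vars(c_3),\qquad s_i=\frac{p_i}{\lambda b_i}\quad(i\in W).$$

Indices in $W$ are called *shared*. Variables outside $V$ play no role, so we take $V=\{1,\dots,n\}$. Scaling $c_2$ does not affect consistency. In the next lemma and in the proofs of Theorems 1–3 we therefore take $\lambda=1$, so that $a=p+b$.

A rational vector $r\ge0$ is *admissible* if $\sigma_b(r)\ge0$ and, when op is $=$, also $\sigma_p(r)\ge0$.

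LEMMA 3 *Let $\mathrm{op}\in\{=,\le\}$. The rewriting is safe for bsolv if*

$$\sigma_p(r)+\sigma_b(r)\le\sigma_a(r)\quad\text{for all admissible } r. \tag{1}$$

*For a proper pair the converse holds. When op is $\le$, both statements also hold for dsolv.*

**Proof:** By Lemma 2, a domain that is bounds consistent with $c_3\wedge c_2$ has admissible radii. Adding its two consistency conditions and using (1) gives the condition for $c_1$. Domain consistency implies bounds consistency, and the two coincide for inequalities, so this also covers $dsolv$ when op is $\le$.

Conversely, suppose $\varepsilon=\sigma_p(r)+\sigma_b(r)-\sigma_a(r)>0$ for an admissible $r$. By independence there is a rational $m$ with $p\cdot m=\sigma_p(r)$ and $b\cdot m=\sigma_b(r)$. Let $Q$ be the box with centre $m$ and radii $r$, and let $y$ be an integer solution of $c_1\wedge c_2$.

Choose a large positive integer $N$ such that $NQ$ has integer vertices. The box $y+NQ$ is bounds consistent with $c_3\wedge c_2$. It is not bounds consistent with $c_1$, because

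$$a\cdot(y+Nm)-d-\sigma_a(Nr)=a\cdot y-d+N\varepsilon>0 .$$

For $dsolv$ and $\le$, pick a rational solution of $b\cdot x=0$ on each of the $2n$ faces $x_i=m_i\pm r_i$ of $Q$. Let $N$ clear their denominators too. The coordinate projections of the corresponding points of $y+NQ$ form a domain with box $y+NQ$. This domain is domain consistent with $c_2$ and, by Lemma 2, with $c_3$ but not with $c_1$. ■

## 3. Rewriting by One Equation

We begin with bounds propagation.

THEOREM 1 *Let $\mathrm{op}\in\{=,\le\}$. The rewriting is safe for bsolv if one of the following holds. For a proper pair, it is safe only if one of them holds.*

*(a) $|W|\le1$.*

*(b) $s_i>0$ for all $i\in W$.*

*(c) $vars(c_2)=W=\{i,j\}$ and $s_is_j(1+s_i+s_j)\ge0$.*

*(d) $vars(c_3)=W=\{i,j\}$ and $s_is_j+s_i+s_j\ge0$, where for $\le$ we also require $s_is_j>0$.*

*(e) $V=W=\{i,j\}$, with $s_is_j>0$ if op is $\le$, and $|s_i|\ne|s_j|$ if op is $=$.*

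*(f) $V=W=\{i,j,k\}$ and $s_i,s_j<0<s_k$, and either*

$$(1+s_k)\left(\frac1{|s_i|}+\frac1{|s_j|}\right)\le1,$$

*or op is $=$ and $(1+1/s_k)(|s_i|+|s_j|)\le1$.*

*When op is $\le$, the same statement holds for dsolv.*

**Proof:** See the appendix. ■

EXAMPLE 1 Return to the constraints of the introduction. Eliminating $x_1$ gives $2x_2+5x_3+x_4\le10$, and (b) applies. Start with all variables in $[0..10]$. The original form yields only $x_2\le8$ and $x_3\le5$, whereas the new form yields $x_1\ge3$, $x_2\le5$ and $x_3\le2$.

Eliminating $x_2$ gives $-2x_1+3x_3+x_4\le-10$, and no condition applies. Indeed, the domain $[8..10]\times\{0\}\times[0..2]\times\{1\}$ is consistent with this form and the equation, while the original inequality removes the value 2 from $x_3$. □

Domain propagation on equations tolerates fewer rewritings. Conditions (b) and (f) disappear, and (c) and (d) survive only with equality.

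THEOREM 2 *Let op be $=$. The rewriting is safe for dsolv if (a), (e) or one of the following holds. For a proper pair, it is safe only if one of these four conditions holds.*

*(c′) $vars(c_2)=W=\{i,j\}$ and $1+s_i+s_j=0$.*

*(d′) $vars(c_3)=W=\{i,j\}$ and $s_is_j+s_i+s_j=0$.*

**Proof:** See the appendix. ■

For disequations the two solvers agree.

THEOREM 3 *Let op be $\ne$. For either solver, the rewriting is safe if $|W|\le1$ or $vars(c_2)\subseteq vars(c_1)$. For a proper pair, it is safe only in these cases.*

**Proof:** A value $x_j=v$ lacks support in a disequation exactly when all other variables of the disequation are fixed and its two sides are then equal. Put $U=vars(c_2)\setminus vars(c_1)$, and note that $U\subseteq W$.

Assume one of the two conditions. Let $D$ be consistent with $c_3\wedge c_2$, and suppose that $x_j=v$ lacks support in $c_1$. For $bsolv$, take $v$ to be extreme.

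If $U=\emptyset$, then $c_2$ has at most one unfixed variable. By consistency all its variables are fixed and it holds. So $c_1$ and $c_3$ agree throughout the box, a contradiction.

Otherwise $W=U=\{u\}$. Every variable except $x_u$ occurs in $c_1$, so only $x_j$ and $x_u$ can be unfixed. Let $y$ support $x_j=v$ in $c_2$. Then $y$ violates $c_1$, and hence $c_3$. There are two cases, each contradicting consistency with $c_3$.

- If $j=u$ or $j\notin vars(c_2)$, then $c_2$ fixes $x_u$, and $x_j=v$ lacks support in $c_3$.
- Otherwise $j\notin vars(c_3)$, and $x_u=y_u$ lacks support in $c_3$. For $bsolv$ this value is extreme, because $c_2$ maps the interval of $x_j$ affinely onto that of $x_u$.

Conversely, let the pair be proper, with $u\in U$ and $j\in W\setminus\{u\}$. Take an integer solution $y$ of $c_2$ that violates $c_1$. Take an integer $z$ with $b\cdot z=0$ whose nonzero entries are exactly $z_u$ and $z_j$. The domain $D(x_i)=\{y_i,y_i+z_i\}$ is consistent with $c_2$. It is consistent with $c_3$, which has two unfixed variables. But the extreme value $x_j=y_j$ has no support in $c_1$. ■

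Substitution by a TVPE always leaves $|W|\le1$, so Theorems 3 and 5 of [8] are instances of (a). Applying the classification to the reverse rewriting tells us when nothing is gained. For proper pairs this recovers Theorem 4 of [8] and extends it to bounds propagation.

COROLLARY 1 *Let $c_2\equiv b_jx_j+b_kx_k=e$ with $b_jb_k\neq0$. Let the pair be proper and $a_j\ne0$. For either solver, substituting $x_j$ leaves the result unchanged on every domain iff one of the following holds:*

- *$a_k=0$;*
- *$n=2$, op is $\le$, and $a_ja_kb_jb_k>0$;*
- *$n=2$, op is $=$, and $|a_jb_k|\ne|a_kb_j|$.*

**Proof:** We need the rewriting from $c_3$ back to $c_1$ to be safe. If $a_k=0$, it has one shared index. Otherwise it has two, with $s_j=-1$ and $s_k=-a_kb_j/(a_jb_k)$. The expressions in (c) and (d) then equal $-s_k^2$ and $-1$, so only (e) can hold. The conditions of Theorem 3 both fail. ■

For longer equations we can order all forms $c(\mu)=c_1-\mu c_2$, each taken together with $c_2$.

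COROLLARY 2 *Consider bsolv on a proper pair with $\mathrm{op}\in\{=,\le\}$. Suppose that $c_2$ has at least three variables and that $c_1$ has a variable not in $c_2$. Put $t_i=a_i/b_i$ for $i\in vars(c_2)$.*

1. *For $t_j\ne0$, substituting $x_j$ is safe iff at most one $t_i$ differs from $t_j$, or $t_i/t_j\ge1$ for all $i$.*
2. *Some form dominates all others iff all the $t_i$, with at most one exception, are equal. Otherwise the forms with $\min t_i\le\mu\le\max t_i$ are pairwise incomparable, and every other form is dominated by one of them.*

**Proof:** Conditions (c)–(f) cannot occur. The rewriting from $c(\nu)$ to $c(\mu)$ has $s_i=(t_i-\mu)/(\mu-\nu)$. It is therefore safe iff at most one $t_i$ differs from $\mu$, or $(t_i-\mu)(\mu-\nu)\ge0$ for all $i$.

Taking $\nu=0$ and $\mu=t_j$ gives part 1. For part 2, the second alternative holds for every $\nu$ only if all $t_i=\mu$. It fails whenever $\mu\ne\nu$ both lie in $[\min t_i,\max t_i]$. It holds when $\nu$ lies outside that interval and $\mu$ is the nearer endpoint. ■

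In particular, whenever the ratios $t_i$ are all positive or all negative, eliminating a variable with least $|t_i|$ is safe for bounds propagation, however long the equation is.

## 4. Rewriting by Several Equations

Bordeaux et al. [5, Proposition 1] proved that it is NP-complete to decide whether bounds propagation on given linear inequalities and initial ranges ends in a non-false domain. Comparing two systems over *all* domains can nevertheless be easy.

THEOREM 4 *Let $C$ and $C'$ be finite systems of linear equations and inequalities. Suppose that some real point satisfies all their constraints with equality. Then one can decide in polynomial time whether $C'$ dominates $C$ for bsolv.*

**Proof:** Represent a box by its bounds $(l,u)\in\mathbb R^{2n}$. By Lemma 2, the real boxes consistent with $C$ form a polyhedron $\Pi$, described by $l\le u$ and $O(n)$ linear inequalities per constraint. If $y$ is the common point, all these inequalities are tight at $q=(y,y)$. Thus $\Pi=q+\Gamma$, where $\Gamma$ is the rational cone defined by their homogeneous versions. Likewise $\Pi'=q+\Gamma'$ for $C'$.

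By Lemma 1, domination means that every integer point of $\Pi'$ lies in $\Pi$. We claim that this holds iff $\Gamma'\subseteq\Gamma$ or the affine hull of $\Pi'$ contains no integer point. Either condition is clearly sufficient.

Suppose both fail, and let $w$ be an integer point of that affine hull. Since $\Gamma$ is closed, the relative interior of $\Gamma'$ contains a rational point $g\notin\Gamma$. By scaling we may take $g$ integral. The vector $w-q$ lies in the span of $\Gamma'$, so for large integers $N$ the integer point

$$w+Ng=q+N\bigl(g+(w-q)/N\bigr)$$

lies in $\Pi'\setminus\Pi$. This proves the claim.

Linear programming decides cone containment and finds equations for the affine hull in polynomial time. Integer solvability of rational linear equations is also decidable in polynomial time [10]. ■

The hypothesis holds for any two equivalent satisfiable systems of equations. It also holds when an inequality is rewritten by any combination of a system of equations, provided its left side is not constant on their real solutions.

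PROPOSITION 1 *Deciding domination is*

1. *coNP-hard for bsolv on general systems of equations and inequalities, even if they differ by a single substitution;*
2. *strongly NP-hard for dsolv, even on equivalent homogeneous systems of equations that differ in one equation.*

**Proof:** For part 1, let $C_0$ be an instance of the problem of [5], with its initial ranges written as inequalities. Conjoin it with each side of the unsafe substitution in Example 1, using fresh variables. By Lemma 1, domination holds iff no domain is bounds consistent with $C_0$.

For part 2 we use 3-PARTITION. Given positive integers $w_1,\dots,w_{3k}$ with sum $kT$, it is strongly NP-complete to decide whether they split into $k$ groups of sum $T$ [7]. Let $E$ consist of the equations $x_i=x_{i+1}$ for $1\le i<3k$, and put

$$c\equiv\sum_{i=1}^{3k}w_ix_i=v,\qquad c'\equiv T(x_1+\dots+x_k)=v .$$

A domain consistent with $E$ gives every $x_i$ the same set $X$. If a split exists, a solution of $c'$ yields a solution of $c$ by giving the value of $x_g$ to all members of group $g$. Every value is then supported in $c$, so $c'\wedge E$ dominates $c\wedge E$.

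If no split exists, take $M=kT+1$ and $X=\{M,\dots,M^k\}$. Give $v$ all values of $T(x_1+\dots+x_k)$ with $x_i\in X$. This domain is consistent with $c'\wedge E$. By uniqueness of base $M$ expansions, a support in $c$ for $v=T(M+\dots+M^k)$ would be a split. ■

## 5. Conclusion

For a proper pair, the safety of rewriting by one equation depends only on which variables occur in which constraint and on the ratios of their coefficients. The two variable substitutions of [8] form one case of the resulting classification. For equations and inequalities that are tight at a common point, bounds domination remains decidable in polynomial time.

These results concern the strength of the fixpoint, and we have not measured the effect on running time. We also leave open the exact complexity of domain domination for several equations.

## Appendix

Throughout, $a=p+b$. The *dual* of an argument is obtained by exchanging $p$ and $b$, which inverts each $s_i$.

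**Proof of Theorem 1:** By Lemma 3 it suffices to show that each of (a)–(f) implies (1), and that the converse holds when $p$ and $b$ are independent. Write

$$\pi_i=|p_i|r_i,\quad \beta_i=|b_i|r_i,\quad P=\max_i\pi_i,\quad B=\max_i\beta_i,\quad \tau_i=|p_i|/|b_i|\in[0,\infty],$$

with $1/0=\infty$ and $1/\infty=0$. Call an index $i$ *negative*, *positive* or *non-negative* according to the sign of $p_ib_i$. Unshared indices are non-negative. Put

$$K=\sum_{i\text{ negative}}\min(\pi_i,\beta_i).$$

We have $|a_i|r_i=|\pi_i-\beta_i|$ for negative $i$, and $|a_i|r_i=\pi_i+\beta_i$ otherwise. So the inequality in (1) is equivalent to

$$K+|a_l|r_l\le P+B\quad\text{for all } l. \tag{A.1}$$

**Part A (sufficiency).** If no index is negative, then (A.1) is immediate. Each of (a)–(f) allows at most two negative indices. For negative $l$, the left side of (A.1) is then $\max(\pi_l,\beta_l)$ plus at most one term $\min(\pi_i,\beta_i)$, and so is at most $P+B$. This settles (b), and (e) for $\le$. From now on some index is negative and $l$ is non-negative.

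For (a), $l$ is unshared. Hence $|a_l|r_l\le\max(P,B)$, while $K\le\min(P,B)$.

For (c), there are two cases.

- If $i$ and $j$ are both negative, the condition reads $\tau_i+\tau_j\le1$. Then $K\le\pi_i+\pi_j\le B$ and $|a_l|r_l=\pi_l\le P$.
- If $i$ is negative and $j$ is positive, it reads $\tau_i\ge1+\tau_j$. Admissibility gives $\beta_i=\beta_j=B$. Then $K\le B$ and $|a_j|r_j=(1+\tau_j)B\le\pi_i\le P$. For unshared $l$ we again have $|a_l|r_l=\pi_l\le P$.

Condition (d) is dual to (c). The first case above did not use admissibility. The dual of the second case arises only for $=$, where $\sigma_p(r)\ge0$ is available.

For (e) with $=$, admissibility gives $\beta_i=\beta_j$ and $\pi_i=\pi_j$. Since $\tau_i\ne\tau_j$, this forces $r=0$.

For (f) we have $l=k$. In the first alternative, $\sigma_b(r)\ge0$ gives $\beta_k\le\beta_i+\beta_j$, so

$$K+\pi_k\le(1+\tau_k)(\beta_i+\beta_j)\le(1+\tau_k)(1/\tau_i+1/\tau_j)P\le P .$$

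Adding $\beta_k\le B$ gives (A.1). The second alternative is dual.

**Part B (necessity).** Assume (A.1) for all admissible $r$, and assume that (a) and (b) fail. Then $|W|\ge2$ and some index is negative. Each test vector below vanishes outside the indices mentioned.

Let $i$ be negative and $k$ positive, and take $\beta_i=\beta_k=1$. This vector is admissible if op is $\le$ or if $\tau_i=\tau_k$. In those cases (A.1) with $l=k$ gives $\min(1,\tau_i)+\tau_k\le\max(\tau_i,\tau_k)$. The maximum must then be $\tau_i$ and the minimum must be 1, so

$$\tau_i\ge1+\tau_k. \tag{A.2}$$

Suppose $n=2$. For $\le$, equal signs give (e), and opposite signs give (c) by (A.2). For $=$, if $|s_1|=|s_2|$ then independence forces opposite signs, which contradicts (A.2). So (e) holds.

Now let $n\ge3$. The following claim uses only vectors with $\sigma_p(r)\ge0$ and $\sigma_b(r)\ge0$, so duality applies for both relations.

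*Claim.* Take three indices, at least two shared and at least one negative. Label them so that $\tau_1\le\tau_2\le\tau_3$. Then 2 is negative, and one of the following holds:

- (i) 1 is non-negative, 3 is negative, and $(1+\tau_1)(1/\tau_2+1/\tau_3)\le1$;
- (ii) 1 is negative, 3 is non-negative, and $(1+1/\tau_3)(\tau_1+\tau_2)\le1$;
- (iii) 1 is positive, $\tau_3=\infty$, and $\tau_2\ge1+\tau_1$;
- (iv) 3 is positive, $\tau_1=0$, and $1/\tau_2\ge1+1/\tau_3$.

Since two indices are shared, $0<\tau_2<\infty$. Take $\beta_1=\beta_2=1$ and $\pi_3=\tau_2$. Then $B=1$ and $P=\tau_2$ are each attained twice, so the vector is admissible. Also $K>0$. If 2 were positive, then $|a_2|r_2=P+B$ would contradict (A.1). If all three indices were negative, we could assume $\tau_2\ge1$ by duality, and then

$$K+|a_3|r_3=\min(1,\tau_1)+1+\tau_2>P+B .$$

So 2 is negative, and at least one of 1 and 3 is non-negative.

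Suppose 1 is non-negative. Put $h=1/\tau_2+1/\tau_3$, and take $\pi_2=\pi_3=1$ and $\beta_1=\min(h,1/\tau_1)$. Then $\beta_3\le\beta_2\le\beta_1\le\beta_2+\beta_3$ and $\pi_1=\min(\tau_1h,1)$. The vector is admissible, with $P=1$ and $B=\beta_1$. Condition (A.1) with $l=1$ gives $K+\min(\tau_1h,1)\le1$. As $K>0$, we obtain

$$\sum_{l\in\{2,3\}\text{ negative}}\min(1,1/\tau_l)+\tau_1h\le1. \tag{A.3}$$

If 3 is negative, both minima must be below 1, and (i) follows. Dually, (ii) holds if 1 is negative and 3 is non-negative.

If 1 and 3 are both non-negative, then (A.3) and its dual read

$$\min(1,1/\tau_2)+\tau_1h\le1,\qquad \min(1,\tau_2)+(\tau_1+\tau_2)/\tau_3\le1 .$$

When $\tau_2\ge1$, the second inequality forces $\tau_3=\infty$. Index 1 is then shared, hence positive, and the first inequality gives (iii). When $\tau_2\le1$, we get (iv) dually. This proves the claim.

By the claim, at most two indices are negative.

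*Two negative indices $i,j$.* Each other index $k$ satisfies (i) or (ii) together with $i$ and $j$. Alternative (i) forces $\tau_i,\tau_j>1+\tau_k$, while (ii) forces $\tau_i,\tau_j<1$. So the same alternative holds for every $k$.

Suppose it is (i). If every such $k$ is unshared, then every $\tau_k=0$, and (d) holds with $s_is_j>0$. If some $k$ is positive, there can be no further index $k'$, since the middle index of $\{k,k',i\}$ would be non-negative. So the first alternative of (f) holds. Dually, (ii) leads to (c) or to the inequality in the second alternative of (f).

*One negative index $i$.* There is a positive index $k$, and every third index $j$ satisfies (iii) or (iv) together with $i$ and $k$. Alternative (iii) forces $\tau_i>1$ and (iv) forces $\tau_i<1$, so the same one holds for every $j$. With (iii), all $\tau_j=\infty$ and $\tau_i\ge1+\tau_k$, which is (c). With (iv), all $\tau_j=0$ and $s_is_k+s_i+s_k\ge0$, which is (d) if op is $=$.

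Two of these outcomes are allowed by the theorem only for $=$: the second alternative of (f), and (d) with opposite signs. Each has a positive index and a negative index $i$ with $\tau_i<1$. For $\le$, this is excluded by (A.2). ■

**Proof of Theorem 2:** Here $c_2$ and $c_3$ have symmetric roles, so duality is always available.

**Part A (sufficiency).** Let $D$ be domain consistent with $c_2\wedge c_3$.

For (a), take any value of a variable, and a support for it in whichever of $c_2,c_3$ contains that variable. In the other constraint, take a solution in $D$ that agrees on the shared variable, if there is one. The two combine into a solution of $c_2\wedge c_3$, and hence of $c_1$.

For (e), bounds consistency forces $r=0$, as above. So $D$ is a single common solution.

For (c′), define $x\mapsto x'$ by

$$b_ix_i'=e-b_jx_j,\qquad b_jx_j'=e-b_ix_i,$$

leaving the other coordinates unchanged. By consistency with $c_2$, this map permutes $D$ and exchanges the values of $x_i$ and $x_j$ bijectively. Since $a_i=-s_jb_i$ and $a_j=-s_ib_j$, we have $a\cdot x'=p\cdot x+e$. So solutions of $c_3$ map to solutions of $c_1$, and every value has a support in $c_1$. Condition (d′) is dual.

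**Part B (necessity).** Let the pair be proper, the rewriting safe, and $|W|\ge2$. Translating by a common integer solution makes all three equations homogeneous. Variables not mentioned below receive the domain $\{0\}$.

By scaling, counterexamples may have rational values. We may even use finite subsets of $F=\mathbb Q(\omega)$, where $\omega$ is a primitive seventh root of unity, provided they contain no solution of $c_1$. Indeed, some $\mathbb Q$-linear map $F\to\mathbb Q$ is nonzero at each of the finitely many values of $a\cdot x$. Applying it preserves supports in $c_2$ and $c_3$ and creates no solution of $c_1$.

Take three variables of $c_2$, labelled $1,2,3$. Put $\xi_l=b_lx_l$ and $s_l=p_l/b_l$, which may now be zero. Let $(\zeta_1,\zeta_2,\zeta_3)=(1,\omega,\omega^3)$ and

$$z_1=s_3\zeta_3-s_2\zeta_2,\qquad z_2=s_1\zeta_1-s_3\zeta_3,\qquad z_3=s_2\zeta_2-s_1\zeta_1 .$$

Let $\xi_l$ range over $\{\omega^kz_l:0\le k<7\}$. We have $\sum_l z_l=0$ and $\sum_l s_l\zeta_lz_l=0$. Multiplying these identities by powers of $\omega$ supports every value in $c_2$ and in $c_3$. Safety therefore requires seventh roots of unity $\eta_1,\eta_2,\eta_3$ with

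$$\sum_{l=1}^3(1+s_l)\,\eta_lz_l=0. \tag{A.4}$$

Expanding the $z_l$ gives at most six rational multiples of seventh roots of unity. Any six distinct such roots are linearly independent over $\mathbb Q$. Hence the coefficients at each root must sum to zero. We draw two consequences.

*First, any three shared indices have equal ratios.* Suppose not. Then some $s_l\neq-1$. Represent each nonzero summand of (A.4) as an arc between its two roots:

$$\eta_1\zeta_2\to\eta_1\zeta_3,\qquad \eta_2\zeta_3\to\eta_2\zeta_1,\qquad \eta_3\zeta_1\to\eta_3\zeta_2 .$$

These arcs shift the exponent of $\omega$ by $2$, $-3$ and $1$, so no two join the same pair of roots. Cancellation requires every endpoint to lie on at least two arcs. All three arcs are therefore present and form a triangle.

Up to an overall sign, $2-3+1$ is the only sum $\pm2\pm3\pm1$ divisible by 7. So the triangle is a directed cycle.

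- If the arcs occur in the order $1,2,3$, cancellation at the head of arc 1 gives $(1+s_1)s_3=(1+s_2)s_3$.
- If they occur in the order $1,3,2$, it gives $(1+s_1)s_3=(1+s_3)s_1$.

In either case this equation and its cyclic shifts give $s_1=s_2=s_3$, a contradiction.

*Second, if 1 and 2 are shared and 3 occurs only in $c_2$, then*

$$s_1s_2+s_1+s_2=0. \tag{A.5}$$

Here $s_3=0$, and (A.4) becomes

$$-(1+s_1)s_2\,\eta_1\zeta_2+(1+s_2)s_1\,\eta_2\zeta_1+s_2\,\eta_3\zeta_2-s_1\,\eta_3\zeta_1=0 .$$

The last two terms are nonzero and lie at distinct roots, so each is cancelled by exactly one of the first two. If the first term cancelled the third, we would have $s_1s_2=0$. So the second cancels the third, which gives (A.5). Dually, if some variable occurs only in $c_3$, then any two shared indices satisfy

$$1+s_1+s_2=0. \tag{A.6}$$

It remains to go through the possible sizes of $W$.

Suppose $|W|=2$ and $n\ge3$. Equations (A.5) and (A.6) together give $s_1^2+s_1+1=0$, which has no real solution. So the unshared variables all lie in the same constraint, and (c′) or (d′) holds.

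Suppose $|W|=n=2$ and (e) fails. By independence $s_2=-s_1$. The sets $\xi_1,\xi_2\in\{-1,1\}$ are consistent with $c_2\wedge c_3$. On them $a\cdot x$ takes only the nonzero values $\pm2$ and $\pm2s_1$, contradicting safety.

Finally, suppose $|W|\ge3$. All shared ratios have a common value $s$. By independence some variable is unshared, and by duality we may assume that it occurs only in $c_2$. Label it 0. Then (A.5) gives $s=-2$. On this variable and three shared ones, the equations are

$$c_2:\ \xi_0+\xi_1+\xi_2+\xi_3=0,\qquad c_3:\ \xi_1+\xi_2+\xi_3=0,\qquad c_1:\ \xi_0=\xi_1+\xi_2+\xi_3 .$$

Take $\xi_0\in\{0,-6\}$ and $\xi_1,\xi_2,\xi_3\in\{-1,2\}$. These sets are domain consistent with $c_2\wedge c_3$, but $\xi_0=-6$ has no support in $c_1$. This contradicts safety and completes the proof. ■
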